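# THE INVERSE FRACTIONAL MATCHING PROBLEM WITH INTEGER WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inverse fractional matching problem when the given weights and the new weights must both be integers. Let $\phi$ be the least conductance of a component of the graph formed by the prescribed solutions. When the changes are not bounded, we show that integrality multiplies the least total change by at most $1+1/\phi$, and that this factor is sharp for every possible component. The factor is attained in polynomial time. Under the Unique Games Conjecture it is the exact approximation threshold for every fixed component without two disjoint odd cycles. When the changes are bounded by integers, real feasibility implies integer feasibility if all components are stars or triangles, and integer feasibility is NP-complete for every other type of component. The results also hold for the symmetric transportation problem.

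## 1. Introduction

An inverse optimization problem asks for the least change of the weights which makes prescribed solutions optimal. The subject goes back to Burton and Toint [7]; see [2, 10] for later developments. Zhang, Liu and Ma [15] gave a strongly polynomial method for the inverse fractional matching problem, with several prescribed solutions and a permissible change on each edge. Their method works in a bipartite network and finishes by averaging two potentials. It can therefore turn integer weights into half-integral ones.

In this paper we ask what it costs to insist that the new weights be integers. The answer is governed by the conductance $\phi$ of the components of the graph formed by the prescribed solutions. For integer data we prove the following.

1. With unbounded changes, the worst ratio between the integer and the real optimum is exactly $1+1/\phi$, for every type of component. A polynomial rounding method attains this ratio (Theorems 2 and 3).
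2. With bounded changes, real feasibility implies integer feasibility when all components are stars or triangles. For every other type of component, integer feasibility is NP-complete (Theorem 4).
3. With unbounded changes, approximation within $|V|^{1-\eta}$ is NP-hard for every $\eta>0$, even for a single basic solution (Theorem 5).
4. With unbounded changes and under the Unique Games Conjecture, the ratio $1+1/\phi$ cannot be improved for any fixed component without two disjoint odd cycles. For every other fixed component, the rounding method is within a factor 2 of the best possible ratio (Theorems 2 and 7).

For example, suppose that one basic solution is prescribed and that its odd cycles have length at most $2k+1$, where $k\ge1$. Then the ratio in items 1 and 4 is $k+1$.

Integrality in inverse problems has been studied before. Frank and Murota [9] give a min-max formula for integer inverse problems over integral box-TDI polyhedra, with several prescribed solutions. This does not cover the fractional matching polytope, which is not integral. Ahmadian, Bhaskar, Sanità and Swamy [1] give approximation algorithms for integer inverse problems on paths, flows, bipartite matchings, matroids and polyhedra, in a model where the prescribed solutions must be the only optimal ones. Bérczi, Mendoza-Cadena and Varga [5] show that integrality can fail when there are several weight functions.

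The work on graph stabilization is closest to ours. Bock et al. [6] delete the fewest edges so that a given maximum matching becomes a maximum fractional matching. They obtain a ratio of 2, which is optimal under the Unique Games Conjecture; this is an analogue of our case in which all components are single edges. Chandrasekaran et al. [8] stabilize a graph by real weight increases and prove that the optimum is half-integral. To our knowledge, the integer version of the problem of [15] has not been treated, and the role of conductance is new.

Section 2 sets up the integer problem. Section 3 gives the rounding method and shows that its bound is sharp. Section 4 deals with the permissible changes, and Section 5 with the limits of approximation. Section 6 extends the results to the symmetric transportation problem.

All graphs are simple and undirected, and $[ij]$ is the edge with ends $i$ and $j$. For a vector $u$ on the nodes and $e=[ij]$, we put $u(e)=u_i+u_j$. The characteristic vector of a set $X$ is $\chi_X$. For a graph $G=(V,E)$ with weights $c$, let $E_i$ be the set of edges at node $i$. The fractional matching problem is

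(PFM)
$$\text{Min}\ \sum_{e\in E}c_ex_e\qquad\text{s.t.}\quad \sum_{e\in E_i}x_e=1\quad(i\in V),\qquad x\ge0 .$$

**THEOREM 1** ([3]). *A feasible solution of* (PFM) *is basic if and only if each component of its support is a single edge or an odd cycle.*

## 2. Integer inverse minimum fractional matching

Let $x^1,\dots,x^r$ be basic feasible solutions of (PFM). Let $S$ be the union of their supports, and put $\bar S=E\setminus S$. The weights $c_e$ are integers, and each permissible change $\varepsilon_e$ is a nonnegative integer or $\infty$.

All the $x^k$ are optimal for a weight vector if and only if their average is optimal. By complementary slackness, our problem is therefore

(IIFM)
$$\begin{aligned}
\text{Min}\quad&\sum_{e\in E}|c^*_e-c_e|\\
\text{s.t.}\quad&u(e)=c^*_e, &&e\in S,\\
&u(e)\le c^*_e, &&e\in\bar S,\\
&|c^*_e-c_e|\le\varepsilon_e,\quad c^*_e\in\mathbb Z, &&e\in E .
\end{aligned}$$

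The potentials $u_i$ are real variables. Dropping the condition $c^*_e\in\mathbb Z$ gives the linear program (IFM) solved in [15]. We write $z$ and $z_I$ for the optimal values of (IFM) and (IIFM), with value $\infty$ for an infeasible problem. An instance is *unrestricted* if every $\varepsilon_e$ is $\infty$.

We allow weights of either sign. Adding the same integer to all weights changes neither $z$ nor $z_I$. Hence our examples can be shifted to meet the conditions $0<\varepsilon_e\le c_e$ of [15], with $\infty$ replaced by a sufficiently large number.

Problem (IIFM) makes sense for any edge set $S$ covering $V$, and we treat it in this generality. Let $H$ be a connected graph with at least one edge. An *$H$-instance* is an instance in which every component of $(V,S)$ is a copy of $H$. If $H$ is the union of the supports of $r$ basic solutions of (PFM) on $H$, then repeating these solutions in each copy shows that every $H$-instance comes from $r$ basic solutions on $G$. All other graphs $H$ arise in Section 6.

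We first eliminate $c^*$. Define
$$f_e(u)=\begin{cases}|u(e)-c_e|,& e\in S,\\ \max\{u(e)-c_e,0\},& e\in\bar S,\end{cases}\qquad f(u)=\sum_{e\in E}f_e(u),\qquad g(u)=\sum_{e\in E}\lceil f_e(u)\rceil .$$
Let $f_S$ and $f_{\bar S}$ be the sums of $f_e$ over $S$ and over $\bar S$. Call $u$ *permissible* if $f_e(u)\le\varepsilon_e$ for all $e$. Then $z$ is the minimum of $f$ over the permissible potentials.

For a real number $a$, put $Ra=(\lfloor a\rfloor+\lceil a\rceil)/2$, and apply $R$ to vectors coordinatewise. The next lemma is a form of the familiar half-integrality of such programs (compare [11]). Its proof is the usual threshold rounding.

**LEMMA 1.** *For every $u$ and every edge $e$ we have $\lfloor u(e)\rfloor\le (Ru)(e)\le\lceil u(e)\rceil$. If $u$ is an optimal potential for* (IFM), *then so is $Ru$.*

**PROOF.** For $0\le t<1$, let $R_ta=(\lfloor a+t\rfloor+\lceil a-t\rceil)/2$. The integer $\lfloor u_i+t\rfloor+\lceil u_j-t\rceil$ differs from $u_i+u_j$ by less than 1, and the same holds with $i$ and $j$ exchanged. Hence
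$$\lfloor u(e)\rfloor\le (R_tu)(e)\le\lceil u(e)\rceil .$$
The case $t=0$ is the first assertion.

Let $u$ be optimal. Since the data are integers, each $R_tu$ is permissible, and $f_e$ is an affine function of the potential sum on the interval above. As $\int_0^1R_ta\,dt=a$, we obtain $\int_0^1f(R_tu)\,dt=f(u)$. Thus $R_tu$ is optimal for almost all $t$. Finally, $R_tu=Ru$ for all sufficiently small $t\ge0$. ∎

Call $u$ *coherent* if $2u$ is integral and $u(e)$ is an integer for every $e\in S$. Equivalently, on each component of $(V,S)$ the potentials lie all in $\mathbb Z$ or all in $\mathbb Z+\frac12$.

**LEMMA 2.** *The value $z_I$ is the minimum of $g$ over the permissible coherent potentials.*

**PROOF.** Let $u$ be coherent, and put
$$c^*_e=u(e)\quad(e\in S),\qquad c^*_e=\max\{c_e,\lceil u(e)\rceil\}\quad(e\in\bar S).\tag{1}$$
Then $c^*$ is integral and $|c^*_e-c_e|=\lceil f_e(u)\rceil$. If $u$ is permissible, this is a feasible solution of (IIFM) with value $g(u)$.

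Conversely, let $(c^*,u)$ be feasible for (IIFM). By Lemma 1, $(c^*,Ru)$ is also feasible. So $Ru$ is coherent, and $\lceil f_e(Ru)\rceil\le|c^*_e-c_e|\le\varepsilon_e$ for every $e$. ∎

We now define two graph parameters. For $X\subseteq V(H)$, let $\bar X=V(H)\setminus X$, and use the following notation:

- $\delta(X)$ is the number of edges between $X$ and $\bar X$;
- $\operatorname{vol}(X)$ is the sum of the degrees in $H$ of the nodes of $X$;
- $m(X)=\min\{\operatorname{vol}(X),\operatorname{vol}(\bar X)\}$;
- $\iota(X)$ is the least number of edges whose deletion makes the subgraph induced by $X$ bipartite.

Taking minima over the nonempty proper subsets $X$, put
$$\phi(H)=\min_X\frac{\delta(X)}{m(X)},\qquad \psi(H)=\min_X\frac{\delta(X)+2\iota(X)}{m(X)} .$$
The first number is the *conductance* of $H$. The second is a variant of Trevisan's bipartiteness ratio [14], with $m(X)$ in place of $\operatorname{vol}(X)$. We write $\phi(S)$ and $\psi(S)$ for the least values over the components of $(V,S)$.

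**LEMMA 3.**

(i) $0<\phi(H)\le\psi(H)\le1$.

(ii) *If $H$ has no two node-disjoint odd cycles, then $\phi(H)=\psi(H)$.*

(iii) *$\phi(H)=1$ if and only if $H$ has no two disjoint edges, that is, $H$ is a star (possibly a single edge) or a triangle.*

(iv) *A cycle of length $L$ has conductance $1/\lfloor L/2\rfloor$.*

**PROOF.** Let $p(X)$ be the number of edges inside $X$. Then
$$m(X)=\delta(X)+2\min\{p(X),p(\bar X)\}.$$
Taking a single node for $X$ gives (i). The formula also shows that $\phi(H)<1$ exactly when some cut has an edge inside each side, which gives (iii). Under the hypothesis of (ii), one side of each cut induces a bipartite graph, and (ii) follows. On a cycle, $\delta(X)\ge2$ and $m(X)\le2\lfloor L/2\rfloor$, with equality in both for a path on $\lfloor L/2\rfloor$ nodes. ∎

## 3. Obtaining an integer solution from problem (IFM)

Suppose that (IFM) is feasible. Lowering a potential never increases the cost of an edge of $\bar S$, so we shall restore coherence by lowering potentials only. The method has four steps.

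**Step 1.** Solve (IFM), and apply $R$ to obtain a half-integral optimal potential $b$.

**Step 2.** Split each component $K$ of $(V,S)$ into the nodes with $b_i\in\mathbb Z$ and those with $b_i\notin\mathbb Z$. Let $X_K$ be a part of smaller volume in $K$. It may be empty.

**Step 3.** Put $X=\bigcup_KX_K$ and $\hat u=b-\frac12\chi_X$.

**Step 4.** Obtain the weights $\hat c$ from the coherent potential $\hat u$ by formula (1).

Apart from solving (IFM), the method uses a linear number of arithmetic and rounding operations. It does not need to compute $\phi$ or $\psi$.

**THEOREM 2.** *Suppose that* (IFM) *is feasible. Then $\hat c$ is integral, it makes the prescribed solutions optimal, and the following hold.*

(a) *$|\hat c_e-c_e|\le\varepsilon_e+1$ for all $e$. If every component of $(V,S)$ is a star or a triangle, then $|\hat c_e-c_e|\le\varepsilon_e$ for all $e$.*

(b) $\sum_e|\hat c_e-c_e|\le(1+1/\phi(S))\,z$.

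(c) $\sum_e|\hat c_e-c_e|\le(1+2/\psi(S))\,z_I$.

**PROOF.** The first two assertions follow from (1). For $e\in\bar S$ we have $\hat u(e)\le b(e)$, and $f_e(b)$ is a multiple of $\frac12$. Therefore
$$\lceil f_e(\hat u)\rceil\le\lceil f_e(b)\rceil\le\min\{2f_e(b),\varepsilon_e\}.$$
For $e\in S$, the difference $b(e)-\hat u(e)$ is half the number of ends of $e$ in $X$. Summing over all edges gives
$$\sum_e|\hat c_e-c_e|=g(\hat u)\le f_S(b)+2f_{\bar S}(b)+\tfrac12\sum_K\operatorname{vol}(X_K).\tag{2}$$

To prove (a), it remains to consider $e\in S$. If $e$ has at most one end in $X$, then $\hat u(e)=\lfloor b(e)\rfloor$, and so $f_e(\hat u)\le\varepsilon_e$. If both ends are in $X$, then $f_e(\hat u)\le\varepsilon_e+1$. When $K$ is a star or a triangle, one side of every cut contains no edge. Hence the side of smaller volume contains no edge, and the second case does not occur.

To prove (b), note that each edge of $K$ with exactly one end in $X_K$ has $b(e)\notin\mathbb Z$, and hence $f_e(b)\ge\frac12$. Thus
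$$\tfrac12\sum_K\operatorname{vol}(X_K)\le\frac1{2\phi(S)}\sum_K\delta(X_K)\le\frac{f_S(b)}{\phi(S)} .$$
Since $1+1/\phi(S)\ge2$, inequality (2) gives (b).

To prove (c), we may assume $z_I<\infty$. Let $u$ be a permissible coherent potential with $g(u)=z_I$, and put $w=u-b$. Consider a component $K$ with $X_K\ne\emptyset$, and let $Y$ be the set of its nodes at which $w$ is not an integer. By coherence, $Y$ is $X_K$ or the complement of $X_K$ in $K$.

An edge of $K$ with exactly one end in $Y$ has $|w(e)|\ge\frac12$. Colour the nodes of $Y$ by the sign of $w$. At least $\iota(Y)$ edges of $K$ inside $Y$ have ends of the same colour, and each of them has $|w(e)|\ge1$. Hence
$$\sum_{e\in E(K)}|w(e)|\ge\tfrac12\delta(Y)+\iota(Y)\ge\tfrac12\psi(S)\operatorname{vol}(X_K).$$
On $S$ we have $|w(e)|\le f_e(u)+f_e(b)$. So the last term of (2) is at most $(z_I+f_S(b))/\psi(S)$. Since $1+1/\psi(S)\ge2$, we conclude that
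$$g(\hat u)\le\Big(1+\frac1{\psi(S)}\Big)z+\frac{z_I}{\psi(S)}\le\Big(1+\frac2{\psi(S)}\Big)z_I .\qquad∎$$

To show that (b) is sharp we use a product construction, which will serve again in Section 5. Fix a graph $H$ with $h$ nodes, a nonempty proper subset $X$ of its nodes, and a set $F$ of edges inside $X$. On $H$ define
$$b=\tfrac12\chi_X,\qquad c_e=\begin{cases}\lceil b(e)\rceil,&e\notin F,\\ 2,&e\in F,\end{cases}\qquad \kappa=\sum_{e\in E(H)}(c_e-b(e))=\tfrac12\delta(X)+|F| .$$

Given a graph $\Gamma$ with node set $W$, let $I(\Gamma)$ be the following unrestricted $H$-instance on the node set $W\times V(H)$.

- For each $v\in W$, the nodes $(v,i)$ carry a copy of $H$ with the weights above. These copies form $S$.
- For each edge $[vw]$ of $\Gamma$ and each $i\in V(H)$, an edge of $\bar S$ with weight $2b_i$ joins $(v,i)$ to $(w,i)$.

**LEMMA 4.** *Let $\gamma>0$, and suppose that every set of at least $\gamma|W|$ nodes of $\Gamma$ contains at least $T$ edges. Then the instance $I(\Gamma)$ has*
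$$z_I\ge\min\big\{T,\ (1-h\gamma)\,|W|\,(\kappa+\tfrac12m(X))\big\}.$$

**PROOF.** Let $u$ be coherent with $g(u)<T$, and put $U_i=\{v\in W: u_{(v,i)}>b_i\}$. Each edge of $\Gamma$ inside $U_i$ gives an edge of $\bar S$ which contributes at least 1 to $g(u)$. Thus $|U_i|<\gamma|W|$ for every $i$. It follows that $u\le b$ on at least $(1-h\gamma)|W|$ copies of $H$.

On such a copy we have $u(e)\le b(e)\le c_e$ for every edge. The copy therefore contributes
$$\sum_{e\in E(H)}(c_e-u(e))=\kappa+\sum_{i\in V(H)}\deg_H(i)\,(b_i-u_i)$$
to $g(u)$. By coherence, $b_i-u_i\ge\frac12$ holds throughout $X$ or throughout $\bar X$. So the contribution is at least $\kappa+\frac12m(X)$, and Lemma 2 completes the proof. ∎

**THEOREM 3.** *For every connected graph $H$ with at least one edge, the supremum of $z_I/z$ over the unrestricted $H$-instances with $z>0$ is $1+1/\phi(H)$.*

**PROOF.** The upper bound is Theorem 2(b). For the lower bound, choose $X$ attaining $\phi(H)$, take $F=\emptyset$, and let $\Gamma$ be the complete graph on $N$ nodes. Using the potential $b$ on every copy gives $z\le N\kappa$, where $\kappa=\frac12\delta(X)$.

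Apply Lemma 4 with $\gamma=N^{-1/3}$ and $T=\binom{\lceil N^{2/3}\rceil}{2}$. As $T/N\to\infty$, we obtain
$$z_I\ge(1-o(1))\,N\,(\kappa+\tfrac12m(X)).$$
In particular $z>0$ for large $N$, by Theorem 2(b). Hence $z_I/z\ge(1-o(1))(1+m(X)/\delta(X))$. ∎

## 4. The permissible changes

Theorem 2(a) allows a permissible change to be exceeded by one unit. We now determine the components for which this can always be avoided.

Call a formula in conjunctive normal form *short* if each clause has at most two positive literals, at most two negative literals, and no complementary pair. Satisfiability of short formulas is NP-complete. Indeed, in an instance of 3-SAT we may replace a clause $\xi_1\vee\xi_2\vee\xi_3$ of positive literals by $(\xi_1\vee\xi_2\vee\neg\omega)\wedge(\omega\vee\xi_3)$, where $\omega$ is a new variable. Clauses of three negative literals are treated symmetrically.

**THEOREM 4.** *If every component of $(V,S)$ is a star or a triangle, then* (IIFM) *is feasible if and only if* (IFM) *is feasible. If $H$ is any fixed connected graph which is neither a star nor a triangle, then feasibility of* (IIFM) *is NP-complete for $H$-instances. This holds even when all $\varepsilon_e=1$ and* (IFM) *is feasible.*

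**PROOF.** The first assertion follows from Theorem 2(a). Feasibility of a mixed integer linear system is in NP, so it remains to prove hardness.

Let $[pq]$ and $[st]$ be disjoint edges of $H$. Given a short formula, we build an $H$-instance with all $\varepsilon_e=1$, together with a reference potential $b$.

(a) For each clause take a copy of $H$. Give $[pq]$ weight 2, give $[st]$ weight 1, and give its other edges weight 0. Put $b_p=b_q=\frac12$ and $b_i=0$ at its other nodes. Call $p,q,s,t$ its *ports*. Assign the positive literals of the clause to distinct ports among $p,q$, and the negative literals to distinct ports among $s,t$.

(b) Join every two ports with complementary literals by an edge of $\bar S$ with weight 0.

(c) For each $\beta\in\{0,\frac12\}$ take one more copy $H_\beta$ of $H$, with all weights $2\beta+1$ and with $b\equiv\beta$. Join each unassigned port $i$ with $b_i=\beta$ to the nodes $p$ and $q$ of $H_\beta$, by edges of $\bar S$ with weight $2\beta-1$.

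In a clause copy, permissibility means that
$$1\le u_p+u_q\le3,\qquad 0\le u_s+u_t\le2,\qquad -1\le u(e)\le1\ \text{ on the other edges}.\tag{3}$$
On an edge from (b) it means $u(e)\le1$. On an edge of $H_\beta$ it means $2\beta\le u(e)\le2\beta+2$, and on an edge joining a port to $H_\beta$ it means $u(e)\le2\beta$. The potential $b$ meets all these conditions, so (IFM) is feasible.

Suppose that the formula has a satisfying assignment. In each clause choose a port whose literal is true, and define $u$ on the clause copy as follows.

- If the chosen port is $p$ or $q$, give it potential 1 and give all other nodes potential 0.
- If the chosen port is $s$ or $t$, give potential $\frac12$ to it and to $p$ and $q$, and give all other nodes potential $-\frac12$.

Put $u=b$ on $H_0$ and $H_{1/2}$. Then $u$ is coherent and satisfies (3). Moreover $u\le b$ except at the chosen ports, where $u=b+\frac12$. An edge from (b) has $b(e)=\frac12$ and at most one chosen end, so $u(e)\le1$. An edge from (c) has no chosen end. Hence $u$ is permissible, and (IIFM) is feasible by Lemma 2.

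Conversely, let $u$ be permissible and coherent. Call a port *high* if $u_i>b_i$, that is, if $u_i\ge b_i+\frac12$. Every clause copy has a high port. Indeed, if its potentials are integers, then $u_p+u_q\ge1$ makes $p$ or $q$ high. If they lie in $\mathbb Z+\frac12$, then $u_s+u_t\ge0$ makes $s$ or $t$ high.

An unassigned port $i$ with $b_i=\beta$ is not high. For, with $p$ and $q$ taken in $H_\beta$,
$$2u_i=(u_i+u_p)+(u_i+u_q)-(u_p+u_q)\le2\beta .$$
Two ports with complementary literals are not both high, since the edge joining them would have $u(e)\ge\frac32$. So the literals at the high ports can all be made true, and they satisfy every clause. ∎

This also settles the problem of minimizing the largest change. An additive error of 1 is known to be best possible for certain integer inverse shortest path problems [1]. Here we can say exactly for which components it is needed.

**COROLLARY 1.** *For an unrestricted instance, let $\zeta$ be the least value of $\max_e|c^*_e-c_e|$ over the real weights which make the prescribed solutions optimal. Over integer weights, the least value is $\lceil\zeta\rceil$ or $\lceil\zeta\rceil+1$. It is $\lceil\zeta\rceil$ if all components are stars or triangles. For $H$-instances with any other fixed $H$, it is NP-hard to decide which value occurs.*

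**PROOF.** The first two assertions follow from Theorem 2(a) with all $\varepsilon_e=\lceil\zeta\rceil$. The weights constructed in Theorem 4 have $\zeta\le1$. For them, the integer optimum is $\lceil\zeta\rceil$ exactly when it is at most 1, that is, exactly when the formula is satisfiable. ∎

## 5. Limits of approximation

In this section we study the approximation of unrestricted instances. If one basic solution or two perfect matchings are prescribed, then the components are single edges and cycles. By Lemma 3 and Theorem 2(b), our method then has ratio at most $1+|V|/2$. The exponent of $|V|$ cannot be reduced.

**THEOREM 5.** *For every fixed $0<\eta<1$, it is NP-hard to approximate unrestricted* (IIFM) *within a factor $|V|^{1-\eta}$. This holds when a single basic solution of* (PFM) *is prescribed, and also when two perfect matchings are prescribed.*

**PROOF.** Take a short formula with $N$ clauses and an integer $k\ge20$. Let $L=4k+1$ for the first case and $L=4k$ for the second.

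For each clause put a cycle of length $L$ into $S$. Let $X$ consist of $2k$ consecutive nodes of this cycle, and put $b=\frac12\chi_X$ and $c_e=\lceil b(e)\rceil$ on the cycle. Each of $X$ and $\bar X$ induces a path. Split each path into its two colour classes, which gives four *groups*. Assign the positive literals of the clause to distinct groups in $X$, and the negative literals to distinct groups in $\bar X$.

The set $\bar S$ has two kinds of edges. Any two groups with complementary literals are completely joined by edges of weight 1. Any two nodes $i,j$ of the same unassigned group are joined by an edge of weight $b_i+b_j$.

Suppose that the formula is satisfiable. In each cycle start from $b$, add $\frac12$ on a group whose literal is true, and subtract $\frac12$ on the other group of the same path. The resulting potential is coherent. The edges of the two paths cost nothing, and the two remaining edges of the cycle cost at most 1 each. An edge between complementary groups has $b(e)=\frac12$ and at most one raised end, and no unassigned group is raised. So the edges of $\bar S$ cost nothing, and $z_I\le2N$.

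Conversely, let $u$ be coherent with $g(u)<k/2$. Call a node *high* if $u_i>b_i$, and call a group *active* if it has more than $k/4$ high nodes. In each cycle, $u-b$ is nonintegral at every node of one of the two paths. This path contains $k$ disjoint edges. More than $k/2$ of them cost nothing, and so satisfy $u(e)=c_e=b(e)$. Each such edge has a high end. Hence every cycle has an active group.

An active unassigned group would cost more than $\frac12\cdot\frac k4(\frac k4-1)\ge k/2$. Two active groups with complementary literals would cost more than $k^2/16\ge k/2$. So the literals of the active groups satisfy the formula.

Thus $z_I\ge k/2$ if the formula is unsatisfiable. Choose $k$, polynomially bounded in $N$, with $k^\eta>20N^2$. Since $|V|\le5kN$, the gap $k/(4N)$ exceeds $|V|^{1-\eta}$. ∎

For a fixed component we can be more precise. We use the following theorem of Bansal and Khot, which assumes the Unique Games Conjecture [12]. A proof of the conjecture has recently been announced [13], but we keep it as an explicit hypothesis.

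**THEOREM 6** ([4]). *Assume the Unique Games Conjecture, and fix $0<\gamma<\frac12$. Given a graph on $n$ nodes, it is NP-hard to distinguish between the following cases.*

(i) *The graph has two disjoint independent sets, each with at least $(\frac12-\gamma)n$ nodes.*

(ii) *The graph has no independent set with $\gamma n$ or more nodes.*

**THEOREM 7.** *Assume the Unique Games Conjecture. For every fixed connected graph $H$ with at least one edge, it is NP-hard to approximate unrestricted $H$-instances within any constant smaller than $1+1/\psi(H)$. If $H$ has no two node-disjoint odd cycles, this bound equals the ratio $1+1/\phi(H)$ achieved in Theorem 2.*

**PROOF.** Choose $X$ attaining $\psi(H)$. Choose a colouring $\sigma:X\to\{-1,1\}$ such that exactly $\iota(X)$ edges inside $X$ have ends of the same colour, and let $F$ be the set of these edges. Put $\sigma=0$ on $\bar X$. We use the construction of Section 3 with this $X$ and $F$, so that
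$$\kappa=\tfrac12\delta(X)+\iota(X).$$
Write $\kappa'=\kappa+\frac12m(X)$. Then $\kappa'/\kappa=1+1/\psi(H)$.

Let $\Gamma_0$ be a graph on $n$ nodes as in Theorem 6, and put $M=\lceil n\kappa'/\gamma^2\rceil$. Form $\Gamma$ by replacing each node of $\Gamma_0$ with an independent *class* of $M$ nodes, and each edge with a complete bipartite graph. Thus $|W|=nM$, and $I(\Gamma)$ has polynomial size.

In case (i), let $A^+$ and $A^-$ be the two independent sets. We may assume that they have equal size. On the copy of $H$ belonging to $v\in W$, use the potential
$$\begin{cases}b+\sigma/2,&\text{if the class of $v$ is in }A^+,\\ b-\sigma/2,&\text{if the class of $v$ is in }A^-,\\ 0,&\text{otherwise.}\end{cases}$$
All potentials are 0 or 1, so this choice is coherent.

For $i\notin X$, every node $(v,i)$ has potential 0. For $i\in X$, the nodes $v$ for which $(v,i)$ has potential 1 form an independent set of $\Gamma$. Hence the edges of $\bar S$ cost nothing.

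Both $u=b+\sigma/2$ and $u=b-\sigma/2$ satisfy $u(e)\le c_e$ on $H$, since $u(e)=2$ is possible only for $e\in F$. Their costs on $H$ therefore have average $\sum_e(c_e-b(e))=\kappa$. The zero potential costs at most $2|E(H)|$, and it is used on at most $2\gamma|W|$ copies. Therefore
$$z_I\le|W|\,\big(\kappa+4\gamma|E(H)|\big).$$

In case (ii), let $U\subseteq W$ have at least $2\gamma|W|$ nodes. At least $\gamma n$ classes contain at least $\gamma M$ nodes of $U$, for otherwise $|U|<\gamma nM+n\gamma M$. Two of these classes are adjacent. So $U$ contains at least $\gamma^2M^2\ge|W|\kappa'$ edges. Lemma 4, with $2\gamma$ in place of $\gamma$, gives
$$z_I\ge(1-2h\gamma)\,|W|\,\kappa' .$$

As $\gamma\to0$, the ratio of the two bounds tends to $\kappa'/\kappa=1+1/\psi(H)$. The last assertion of the theorem is Lemma 3(ii). ∎

Applying Theorems 2, 3, 4 and 7 to single edges and cycles, we obtain the following.

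**COROLLARY 2.** *Fix $k\ge1$, and consider either of these two classes of instances:*

- *one basic solution of* (PFM) *is prescribed, and its odd cycles have length at most $2k+1$;*
- *two perfect matchings are prescribed, and their union has no cycle longer than $2k$.*

*On the unrestricted instances of the class, the supremum of $z_I/z$ (for $z>0$) is $k+1$, and the method of Section 3 has ratio $k+1$. Under the Unique Games Conjecture, every smaller constant ratio is NP-hard. With finite permissible changes, feasibility is decidable in polynomial time for $k=1$ and is NP-complete for $k\ge2$.*

For a general $H$, and under the conjecture, Theorems 2 and 7 place the approximation threshold between
$$1+\frac1{\psi(H)}\qquad\text{and}\qquad\min\Big\{1+\frac1{\phi(H)},\ 1+\frac2{\psi(H)}\Big\}.$$
These bounds differ by a factor less than 2. We have not determined the exact threshold when $\phi(H)<\psi(H)$.

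The two parameters can be far apart. Let $H$ consist of two complete graphs on $k\ge4$ nodes joined by one edge, so that $1/\phi(H)>k(k-1)$. If $X$ has $a$ nodes in one of the complete graphs, then that graph contributes at least
$$a(k-a)+\tfrac12a(a-2)\ge\tfrac12a(k-2)$$
to $\delta(X)+2\iota(X)$. Since $m(X)\le k|X|$, we get $\psi(H)\ge\frac14$. Thus the supremum of $z_I/z$ grows quadratically with $k$, while the method of Section 3 stays within a factor 9 of $z_I$.

## 6. Symmetric transportation problem

For given positive numbers $a_i$, the symmetric transportation problem of [15] is

(ST)
$$\text{Min}\ \sum_{e\in E}c_ex_e\qquad\text{s.t.}\quad \sum_{e\in E_i}x_e=a_i\quad(i\in V),\qquad x\ge0 .$$

The complementary slackness conditions do not involve $a$. So the integer inverse problem of (ST) is again (IIFM), and the method of Section 3 applies unchanged. What is new is that every connected graph now occurs as a component. As in [15], an *odd monocycle graph* is a connected graph with exactly one cycle, that cycle being odd.

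**THEOREM 8.** *For every connected graph $H$ with at least one edge, every $H$-instance is the integer inverse problem of an instance of* (ST), *with a number of prescribed basic solutions depending only on $H$.*

*The components which occur for a single basic solution are exactly the trees with at least one edge and the odd monocycle graphs. For each such $H$, on the unrestricted $H$-instances, $1+1/\phi(H)$ is the supremum of $z_I/z$ (for $z>0$) and is achieved as an approximation ratio in polynomial time. Under the Unique Games Conjecture, every smaller constant ratio is NP-hard.*

**PROOF.** Consider (ST) on $H$ with $a_i=\deg_H(i)$. The all-ones vector is feasible. Since the feasible region is bounded, this vector is a convex combination of basic solutions, and their supports cover $E(H)$. Repeating each of these solutions in every copy of $H$ gives basic solutions on $G$ whose supports have union $S$.

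A feasible solution is basic exactly when the incidence vectors of the edges in its support are linearly independent. For a connected graph, this holds exactly when the graph is a tree or an odd monocycle graph. For such an $H$, the vector $\chi_S$ is itself a basic solution for the above choice of $a$. These graphs have no two disjoint odd cycles, so the remaining assertions follow from Theorems 2, 3 and 7. ∎

## References

[1] S. Ahmadian, U. Bhaskar, L. Sanità and C. Swamy, "Algorithms for inverse optimization problems", in *Proc. 26th European Symposium on Algorithms*, LIPIcs **112** (2018) 1:1–1:14.

[2] R. K. Ahuja and J. B. Orlin, "Inverse optimization", *Operations Research* **49** (2001) 771–783.

[3] M. L. Balinski, "Integer programming: methods, uses, computation", *Management Science* **12** (1965) 253–313.

[4] N. Bansal and S. Khot, "Optimal long code test with one free bit", in *Proc. 50th IEEE Symposium on Foundations of Computer Science* (2009) 453–462.

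[5] K. Bérczi, L. M. Mendoza-Cadena and K. Varga, "Inverse optimization problems with multiple weight functions", arXiv:2201.03078.

[6] A. Bock, K. Chandrasekaran, J. Könemann, B. Peis and L. Sanità, "Finding small stabilizers for unstable graphs", *Mathematical Programming* **154** (2015) 173–196.

[7] D. Burton and Ph. L. Toint, "On an instance of the inverse shortest paths problem", *Mathematical Programming* **53** (1992) 45–61.

[8] K. Chandrasekaran, C. Gottschalk, J. Könemann, B. Peis, D. Schmand and A. Wierz, "Additive stabilizers for unstable graphs", arXiv:1608.06797.

[9] A. Frank and K. Murota, "A discrete convex min-max formula for box-TDI polyhedra", arXiv:2007.03507.

[10] C. Heuberger, "Inverse combinatorial optimization: a survey on problems, methods, and results", *J. Combin. Optim.* **8** (2004) 329–361.

[11] D. S. Hochbaum, "Solving integer programs over monotone inequalities in three variables: a framework for half integrality and good approximations", *European J. Oper. Res.* **140** (2002) 291–321.

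[12] S. Khot, "On the power of unique 2-prover 1-round games", in *Proc. 34th ACM Symposium on Theory of Computing* (2002) 767–775.

[13] OpenAI, "The Unique Games Theorem", preprint, September 2026, github.com/openai/math.

[14] L. Trevisan, "Max cut and the smallest eigenvalue", *SIAM J. Comput.* **41** (2012) 1769–1786.

[15] J. Zhang, Z. Liu and Z. Ma, "The inverse fractional matching problem", *J. Austral. Math. Soc. Ser. B* **40** (1999) 484–496.
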